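# Robust Routing Using Polylogarithmically Many Alternates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A navigation system that prepares alternate routes in advance would like one of them to be open, and nearly shortest, whichever roads later close. We determine how many routes this takes in undirected networks with $n$ nodes, bounded doubling dimension and polynomially bounded edge lengths. For every fixed $f\ge1$ and $\varepsilon>0$, any two nodes are joined by a list of $O(\log^f n)$ routes with the following property. After any $f$ edge closures that leave the destination reachable, some route of the list is open and is at most $1+\varepsilon$ times as long as the shortest open route. A randomized algorithm finds the list in near-linear time. The bound is tight: $\Omega(\log^f n)$ routes can be necessary for any constant stretch.

We also treat independent random closures in the same networks, at rates for which a route of length $L$ expects $O(1)$ closures. Up to any constant additive error, polylogarithmically many routes of length at most $(1+\varepsilon)L$ are as likely to include an open route as all routes of length at most $L$ together. Without the bound on the dimension, or with one-way roads, the worst-case guarantee can require polynomially many routes.

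**CCS CONCEPTS:** • Theory of computation → Shortest paths; Routing and network design problems.

**KEYWORDS:** road networks, alternates, fault tolerance, doubling dimension, cycle space

## 1 INTRODUCTION

Alternate routes are a form of insurance: they are computed before the state of the roads is known, and one of them is chosen afterwards. Sinop, Fawcett, Gollapudi and Kollias [17] set the goal of computing a set of short paths among which a navigation engine can *always* find a way to the destination. They obtained alternates by decomposing an electrical flow, and showed experimentally that these withstand random closures well.

That method does not give a guarantee, however many alternates are requested. Take a ladder with unit edges, and attach the source to both rails at one end and the destination to both rails at the other. By symmetry no current crosses a rung, so the flow decomposes into the two rails. Now close one edge on each rail, with a rung between the two closures. Both alternates are lost, although the distance has grown by only one.

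We study the goal itself. Call a list of $s$–$t$ paths **$(f,\alpha)$-robust** if the following holds for every set $F$ of at most $f$ edges that does not separate $s$ from $t$: some path of the list avoids $F$ and is at most $\alpha$ times as long as the shortest path avoiding $F$. An engine holding such a list needs no new search after the closures. It takes the shortest entry that is still open.

The direct construction closes each edge of the shortest path in turn and recurses. If routes have $p$ edges, this gives about $p^f$ routes, which is polynomial in the size of the network. The question is whether a far shorter list exists.

### 1.1 Our Contributions

We model a road network as an undirected graph of bounded doubling dimension, a common assumption in the theory of route planning [1, 3]. The dimension is measured on all points of the roads, as defined in Section 2. In this summary, edge lengths lie between $1$ and $n^{O(1)}$, and $f$ and $\varepsilon$ are constants.

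Our main result is that **$\Theta(\log^f n)$ alternates are sufficient and, in the worst case, necessary.** A randomized near-linear time algorithm produces an $(f,1+\varepsilon)$-robust list of $O(\log^f n)$ routes (Theorem 2). Some unweighted planar networks of bounded dimension need $\Omega(\log^f n)$ routes for every constant stretch (Theorem 4).

Next we consider random closures, as in the experiments of [17]. Each edge closes independently, with probability at most $\lambda$ times its length, and there is no bound on the total number of closures. Let $\kappa=\lambda L+\log(1/\delta)$. We construct $(\kappa\log n)^{O(\kappa)}$ routes of length at most $(1+\varepsilon)L$. Except with probability $\delta$, one of them is open whenever the network has an open route of length at most $L$ (Theorem 3). For $\kappa\le\log n$ this size is optimal up to the constant in the exponent. As a consequence, we approximate within a factor $O(\log\log(\ell n))$ the highest closure rate that $\ell$ routes of a given constant stretch can withstand, losing a factor $1+\varepsilon$ in stretch (Corollary 2).

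Finally, we show that the assumptions on the network matter. In arbitrary undirected graphs $O(\log n)$ routes suffice if their lengths are unrestricted (Theorem 1), but constant stretch can require $\Omega(n^{f/2})$ routes. With one-way roads, two closures can require $\Omega(n)$ routes at any stretch.

Our results are asymptotic and the constants are large. We report no experiments and give no guarantee on the pairwise diversity of the routes.

### 1.2 Related Work

*1.2.1 Alternates.* The via-node [2], penalty [4] and electrical [17] methods are practical ways of generating alternates, but they do not guarantee an open route after several closures. Preparing a few solutions and selecting one later is known as $K$-adaptability in robust optimization [10]. Parandehgheibi et al. [13] approximate the smallest set of paths that survives any single failure in a layered network. The best earlier bound we know for robust lists comes from representative families [6, 9]. It gives $\binom{p+f}{f}$ routes of stretch $1$ when all relevant routes have at most $p$ edges.

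*1.2.2 Fault Tolerance.* Distance sensitivity oracles [7, 8] and forbidden-set labels for doubling graphs [1] return $(1+\varepsilon)$-approximate distances after failures. The oracle of Chechik et al. [7] stores polylogarithmically many paths per pair of nodes. However, it assembles its answer after seeing the failures, from paths between their endpoints. Section 4.4 shows that no short list of whole routes can replace this step in general graphs. Replacement path coverings [5, 18] are fixed in advance, but they consist of subgraphs, and their number grows polynomially with $p$.

*1.2.3 Cycle Spaces.* Our tools have several precedents. Pritchard and Thurimella [15] sample random elements of the binary cycle space to detect small cuts. Lemma 2 and the upper bound in Theorem 1 are simple applications of that idea and may be folklore. Our multiscale family of cycles uses hierarchical nets [11], in the manner of Sheehy's sparse filtrations [16]. Parter and Yogev [14] use short cycles of low congestion to bypass faulty edges. The new step here is to apply whole batches of distant cycles to a route at once, so that only the batch of each needed detour has to be guessed, and not its location.

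## 2 PRELIMINARIES

Let $G=(V,E)$ be a connected, simple, undirected graph with $n$ nodes, $m$ edges and lengths $w_e\ge1$. Put $\Delta=\max\{4,\sum_e w_e\}$, so that $\log\Delta=O(\log n)$ for polynomially bounded lengths. We write $\log$ for the base $2$ logarithm. Arithmetic on lengths takes unit time.

**Routes.** Fix distinct nodes $s,t$. A *route* is a simple $s$–$t$ path. We write $d(u,v)$ for distance, $d=d(s,t)$, and $d_F$ for the $s$–$t$ distance in $G-F$. The length $w(\cdot)$ of a walk counts edges with multiplicity, and that of a subgraph counts each edge once. Two walks or subgraphs *touch* if they share a node.

We fix a shortest path $\sigma(u,v)$ for each unordered pair of nodes. Ties are broken by an infinitesimal generic perturbation, so subpaths of chosen paths are also chosen. In particular, the common edges of two chosen paths form a subpath of each.

**Doubling Dimension.** View each edge $e$ as a segment of length $w_e$, and call the resulting metric space the *map*. The network has *dimension* at most $D$, where $D\ge1$, if every ball of the map can be covered by $2^D$ balls of half the radius. For unweighted graphs, this is bounded exactly when the usual doubling dimension of the node metric is bounded. We use the following packing bounds, proved in Appendix A.1.

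**LEMMA 1.** *Suppose the dimension is at most $D$, and consider a ball of radius $R\ge r>0$. It contains at most $(4R/r)^D$ points at pairwise distances at least $r$. At most $(6R/r)^D$ edges of length at least $r$ have an endpoint in it. In particular, all degrees are at most $6^D$.*

### 2.1 Joins

We identify edge sets with vectors in $\mathbb F_2^E$. When a walk appears in a sum, it stands for the set of edges that it traverses an odd number of times. Once a set $F$ of closed edges is fixed, $\bar x$ denotes the restriction of the vector $x$ to the coordinates in $F$.

A *join* is an edge set in which exactly $s$ and $t$ have odd degree, that is, a unit flow modulo $2$. Every join contains a route, since each of its components has an even number of nodes of odd degree. The sum of an $s$–$t$ walk and any closed walks is a join. A join $J$ avoids $F$ exactly when $\bar J=0$.

**LEMMA 2.** *Let $H$ be a connected subgraph, and suppose that $s$ and $t$ are connected in $H-F$. A uniformly random join in $H$ avoids $F$ with probability at least $2^{-|F\cap E(H)|}$. It can be sampled in linear time.*

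This lemma settles the problem when lengths are ignored. Its proof and that of the next theorem are in Appendix A.1.

**THEOREM 1.** *In every undirected graph, there is a list of at most*
$$N=\lceil 2^f(f+2)\ln(m+1)\rceil$$
*routes such that every set of at most $f$ edges that does not separate $s$ from $t$ is avoided by one of them. For each fixed $f\ge2$, some graphs require $\Omega(\log n)$ routes.*

## 3 ALGORITHM FOR ROBUST ALTERNATES

A random join of the whole network may contain only very long routes. We therefore look for a few subgraphs of small total length, one of which still connects $s$ to $t$ after the closures.

Every route differs from a coarse walk, its *trunk*, by a sum of short cycles. Many cycles may occur in that sum. But the closures see only $f$ coordinates, so at most $f$ of the cycles are needed to repair the trunk. Guessing these cycles would cost a polynomial factor each. Instead we divide all short cycles into $O(\log\Delta)$ *batches*. Each batch is so sparse that adding all of its cycles along a trunk barely increases the length, and it is enough to guess $f$ batches.

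Throughout this section the network has dimension at most $D$, $f\ge1$ is an integer, and $0<\varepsilon\le1$. We set
$$\eta=\varepsilon/30,\qquad M=60f/\eta.$$
For a length scale $L$, let $\rho=2^h$, with $h\in\mathbb Z$, be the largest power of two such that $30f\rho\le\eta L$. Then
$$30f/\eta\le L/\rho<60f/\eta. \tag{1}$$
The proofs of Lemmas 3–6 and 9 are in Appendix A.2.

### 3.1 Partitioning the Short Cycles

**LEMMA 3.** *There are families $\mathcal Z_0,\mathcal Z_1,\dots$ of closed walks, of which $O(\log\Delta)$ are nonempty, such that for every $i\ge0$:*

- *(a) each member of $\mathcal Z_i$ has length at most $30\cdot2^i$;*
- *(b) for $R\ge1$, each ball of radius $R2^i$ meets at most $(2R)^{O(D)}$ members of $\mathcal Z_i$;*
- *(c) each closed walk of length at most $2^i$ is a sum of members of $\mathcal Z_0,\dots,\mathcal Z_i$.*

We call the members of $\mathcal Z_i$ *loops of level $i$*, and regard loops of different levels as distinct. Two loops of level $i$ *conflict* if their distance is at most $M2^i$. By (a) and (b), each loop has at most $(2M)^{O(D)}$ conflicts. We color the conflict graph of each level greedily, and call its color classes *batches*. The total number of batches is at most
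$$b=(2f/\varepsilon)^{O(D)}\log\Delta .$$

At scale $L$, a loop or batch is *small* if its level is at most $h$. Every closed walk of length at most $\rho$ is a sum of small loops. This also holds when $h<0$, because such a walk then has no edges.

To *grow* a connected subgraph $H$ by a batch, we add all edges traversed by those loops of the batch that touch $H$. The result is connected.

**LEMMA 4.** *If $H$ is obtained from a connected subgraph $H_0$ by growing it at most $f$ times by small batches, then $w(H)\le e^\eta(w(H_0)+\eta L)$.*

### 3.2 Choice of Trunks

Put $\theta=\rho/8$, and call an edge *long* if its length exceeds $\theta$. Take a maximal set of nodes at pairwise distances at least $\eta\theta$. Add $s$, $t$ and all endpoints of long edges. The members of this set within distance $2L$ of $s$ are the *hubs*.

A *link* is either a long edge between two hubs, or a path $\sigma(x,y)$ between hubs with $0<d(x,y)\le4\theta$. By Lemma 1 and (1), there are $(2f/\varepsilon)^{O(D)}$ hubs, and each is an endpoint of $(2/\varepsilon)^{O(D)}$ links. A *trunk* is an $s$–$t$ walk formed by concatenating links.

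**LEMMA 5.** *For every route $Q$ of length at most $L$, there is a trunk $P$ with at most $24L/\rho$ links such that $w(P)\le w(Q)+6\eta L$ and $P+Q$ is a sum of small loops.*

Against $f$ closures, a small set of trunks can represent all the others.

**LEMMA 6.** *There is a set $\mathcal P_L$ of $(2f/\varepsilon)^{O(Df)}$ trunks with the following property. For every trunk $P$ and every $F$ with $|F|\le f$, some $P'\in\mathcal P_L$ has $\bar P'=\bar P$ and $w(P')\le w(P)$.*

### 3.3 Repairing a Trunk

Fix $F$ and the scale $L$, and let
$$U=\operatorname{span}\{\bar Z: Z\text{ is a small loop}\}\subseteq\mathbb F_2^F .$$
A *repair* of an $s$–$t$ walk $P$ is a set $T$ of small loops with $\bar P=\sum_{Z\in T}\bar Z$. Thus $P$ has a repair exactly when $\bar P\in U$. If $Q$ avoids $F$, then the trunk given by Lemma 5 has a repair.

**LEMMA 7.** *Every repair of $P$ contains a repair $\{Z_1,\dots,Z_j\}$ in which each $Z_k$ touches $P\cup Z_1\cup\dots\cup Z_{k-1}$. If $H$ is obtained by growing $P$ by the batches of $Z_1,\dots,Z_j$ in this order, then $s$ and $t$ are connected in $H-F$.*

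PROOF. Form the union of $P$ and the loops of the repair, and keep only the loops in the component of $P$. The discarded loops share no edge with that component, so the remaining loops still form a repair. By connectivity they can be ordered as stated. By induction, the $k$-th growth step adds $Z_k$. Hence $H$ contains the join $P+\sum_kZ_k$, which avoids $F$. $\square$

We could now try every sequence of at most $f$ batches and sample $N$ joins in each resulting subgraph. That would give $O(\log^{f+1}\Delta)$ routes per trunk. REPAIR-TRUNK (Algorithm 1) saves a logarithm by observing that no sampling is needed when a repair uses the largest possible number of batches.

> **Algorithm 1:** REPAIR-TRUNK$(P,L,r)$
>
> **input:** A trunk $P$ at scale $L$, and an integer $0\le r\le f$.
> **output:** A list of routes.
>
> For each sequence $(B_1,\dots,B_j)$ of small batches with $0\le j\le r$:
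>
> 1. Let $H$ be the subgraph traversed by $P$, and let $J$ be the vector of $P$.
> 2. For $k=1,\dots,j$: let $A$ be the set of loops of $B_k$ that touch $H$; add them to $H$, and set $J\leftarrow J+\sum_{Z\in A}Z$.
> 3. If the sequence has $r$ distinct batches, output a route contained in $J$.
> 4. Otherwise, sample $N$ independent uniform joins in $H$, and output a route from each.

Here $N$ is as in Theorem 1. The algorithm outputs one route if $r=0$, and at most $b^r+r^rb^{r-1}N$ routes otherwise. Since $m\le\Delta$, in both cases the number of routes is at most
$$(2f/\varepsilon)^{O(Df)}\log^r\Delta. \tag{2}$$

**LEMMA 8.** *Suppose that $|F|\le f$, $\bar P\in U$ and $\dim U\le r$. With probability at least $1-(m+1)^{-(f+2)}$, REPAIR-TRUNK outputs a route that avoids $F$ and has length at most $e^\eta(w(P)+\eta L)$.*

PROOF. Every output route lies in the corresponding subgraph $H$, so Lemma 4 gives the length bound.

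Suppose first that some repair has at most $r$ loops and uses fewer than $r$ batches. Lemma 7 gives a sequence that reaches step 4 with $s$ and $t$ connected in $H-F$. By Lemma 2, all $N$ samples meet $F$ with probability at most $\exp(-2^{-f}N)\le(m+1)^{-(f+2)}$.

Now suppose that there is no such repair, and take an inclusion-minimal repair. The restrictions of its loops are linearly independent, so it has at most $r$ loops. It must therefore consist of exactly $r$ loops $Z_1,\dots,Z_r$ from distinct batches $B_1,\dots,B_r$, and $\bar Z_1,\dots,\bar Z_r$ is a basis of $U$. By minimality, we may order these loops as in Lemma 7.

We claim that $\bar Z=0$ for every $k$ and every $Z\in B_k\setminus\{Z_k\}$. Otherwise, write $\bar Z=\sum_{i\in I}\bar Z_i$ with $I\ne\emptyset$. The loops $Z$ and $Z_k$ are in the same batch, so they share no edge, and therefore $I\ne\{k\}$. Then
$$\bar P=\bar Z+\sum_{i\notin I}\bar Z_i .$$
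This is a repair with at most $r$ loops that omits the batch $B_i$ for each $i\in I\setminus\{k\}$, a contradiction.

On the sequence $(B_1,\dots,B_r)$, the algorithm adds each $Z_k$ to $J$ exactly once. By the claim, the other loops that it adds do not change $\bar J$. Hence $\bar J=\bar P+\sum_k\bar Z_k=0$, and step 3 outputs a route avoiding $F$. $\square$

### 3.4 Alternate Generation

The distance $d_F$ is unknown, so ROBUST-ALTERNATES (Algorithm 2) tries all length scales. This does not cost another logarithm. As we show below, closures that force a long detour always have $\dim U<f$.

> **Algorithm 2:** ROBUST-ALTERNATES$(G,s,t,f,\varepsilon)$
>
> **input:** A network, a source and destination, and the parameters $f,\varepsilon$.
> **output:** A list of routes.
>
> 1. Construct the loops and batches. This step does not depend on $s$ and $t$.
> 2. For each $L\in\{d,2d,4d,\dots\}$ with $L<2\Delta$:
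>    - set $r=f$ if $L\le2d$, and $r=f-1$ otherwise;
>    - run REPAIR-TRUNK$(P,L,r)$ for every $P\in\mathcal P_L$.
> 3. Return all routes produced.

**LEMMA 9.** *For fixed $f,\varepsilon,D$, Algorithm 2 can be implemented in time $O(n\log^{f+1}\Delta)$.*

We can now state the main theorem.

**THEOREM 2.** *Let $G$ be an undirected network of dimension at most $D$, and let $f\ge1$ and $0<\varepsilon\le1$. Algorithm 2 returns at most*
$$(2f/\varepsilon)^{O(Df)}\,\log^f\Delta$$
*routes. With probability at least $1-n^{-2}$, they form an $(f,1+\varepsilon)$-robust list. For fixed $f,\varepsilon,D$ and polynomially bounded lengths, the list has $O(\log^fn)$ routes and is computed in time $O(n\log^{f+1}n)$.*

The same list handles delays as well as closures.

**COROLLARY 1.** *If the lengths of at most $f$ edges increase arbitrarily, an $(f,1+\varepsilon)$-robust list contains a $(1+\varepsilon)$-approximate shortest route for the new lengths.*

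PROOF OF THEOREM 2. At most two scales use $r=f$, and $O(\log\Delta)$ scales use $r=f-1$. The size bound follows from (2) and Lemma 6, and the running time from Lemma 9.

Fix $F$ with $|F|\le f$ and $d_F<\infty$. Since $d\le d_F\le\Delta$, the algorithm considers a scale with $L/2<d_F\le L$. Apply Lemma 5 to a shortest route in $G-F$, and then apply Lemma 6. We obtain $P\in\mathcal P_L$ with $\bar P\in U$ and $w(P)\le d_F+6\eta L$.

We check that $\dim U\le r$. This is clear unless $\dim U=f$. In that case $U=\mathbb F_2^F$, so a shortest route of $G$ has a repair with at most $f$ loops. The resulting join avoids $F$, which gives
$$L/2<d_F\le d+30f\rho\le d+L/4 .$$
Thus $L<4d$, so $L\le2d$ and $r=f$.

By Lemma 8, except with probability $(m+1)^{-(f+2)}$, the list has a route avoiding $F$ of length at most
$$e^\eta(d_F+7\eta L)\le e^\eta(1+14\eta)\,d_F\le e^{\varepsilon/2}d_F\le(1+\varepsilon)d_F .$$
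There are at most $(m+1)^f$ choices of $F$, and $m+1\ge n$. A union bound completes the proof. $\square$

PROOF OF COROLLARY 1. Let $Q$ be a shortest route for the new lengths $w'$, and let $F$ be the set of changed edges outside $Q$. The list has a route $R$ avoiding $F$ with $w(R)\le(1+\varepsilon)w(Q)$. Every changed edge of $R$ lies on $Q$, so
$$w'(R)\le w(R)+w'(Q)-w(Q)\le(1+\varepsilon)w'(Q).\qquad\square$$

**REMARK 1.** Degrees are at most $6^D$, so $f$ node closures amount to at most $6^Df$ edge closures. For fixed $f,\varepsilon,D$, a list of $\log^{O(1)}\Delta$ routes therefore handles node closures too.

## 4 THEORETICAL EVALUATION

We first extend the construction to random closures and to a fixed budget of alternates. We then prove lower bounds on the number of alternates and examine the assumptions on the network.

### 4.1 Robustness Under Random Closures

Let $F$ contain each edge $e$ independently with probability $q_e$. The whole network may now contain many closures, so Theorem 2 does not apply directly. We show that only a few of them interact with any one trunk.

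**THEOREM 3.** *Fix $D$ and $0<\varepsilon\le1$. Let $G$ be an undirected network of dimension at most $D$. Given $L\ge d$, $\lambda>0$ and $0<\delta\le1/2$, put $\kappa=\lambda L+\log(1/\delta)$. In time $n(\kappa\log\Delta)^{O(\kappa)}$ one can compute a list of $(\kappa\log\Delta)^{O(\kappa)}$ routes, each of length at most $(1+\varepsilon)L$. With probability at least $1-n^{-2}$, this list satisfies*
$$\Pr_F\big[\,d_F\le L,\text{ but no listed route of length at most }d_F+\varepsilon L\text{ avoids }F\,\big]\le\delta$$
*for every choice of probabilities $q_e\le\lambda w_e$.*

PROOF. We use a standard tail bound. Suppose distinct edges are examined one at a time, with each choice depending only on earlier outcomes. Suppose also that the sum of $q_e$ over examined edges never exceeds $\mu$. If $X$ counts the closed edges found, then
$$\Pr[X\ge g]\le(e\mu/g)^g\qquad\text{for }g\ge\mu. \tag{3}$$
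Indeed, $z^X\exp(-(z-1)\sum q_e)$ is a supermartingale for $z=g/\mu$, and (3) follows from Markov's inequality.

Below, $c_1,c_2,c_3\ge1$ depend only on $\varepsilon$ and $D$. We use the parameters of Section 3 with $f=\lceil a\kappa\rceil$, where the constant $a$ is chosen later.

*The list.* Let $\mathcal T$ consist of all trunks at scale $L$ with at most $24L/\rho$ links and length at most $2L$. The bound on the number of links at a hub does not depend on $f$, so (1) gives $|\mathcal T|\le c_1^f$. Grow each of these trunks by every sequence of at most $f$ small batches. This gives a family $\mathcal H$ of at most $K_0=c_1^f(b+1)^f$ subgraphs. By Lemma 4, each has length at most $3L$.

Put $g=\lceil17\kappa+\log(2K_0/\delta)\rceil$. In each $H\in\mathcal H$, sample
$$\lceil2^g(g+2)\ln(K_0(m+1))\rceil$$
uniform joins, and take a route from each. Discard routes longer than $(1+\varepsilon)L$. We have $K_0=(\kappa\log\Delta)^{O(\kappa)}$ and $2^g\le4K_02^{18\kappa}$, which gives the size bound. Each subgraph takes $O(fn)$ time and each sample takes $O(n)$ time. The loops, batches and links take $nf^{O(1)}\log^2\Delta$ time, as in Lemma 9.

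By Lemma 2 and a union bound, the following holds with probability at least $1-n^{-2}$. For each $H\in\mathcal H$, every set of at most $g$ edges that does not separate $s$ from $t$ in $H$ is avoided by a join sampled in $H$. Fix samples with this property. From now on only $F$ is random.

*Few closures interact with a trunk.* For $P\in\mathcal T$, put the edges of $P$ in a queue and examine them one at a time. When a closed edge is found, enqueue all edges of the small loops that traverse it, omitting edges already enqueued. Stop when the queue is empty or $f$ closed edges have been found.

By Lemma 3, each closed edge adds length at most $\sum_{i\le h}2^{O(D)}\cdot30\cdot2^i\le c_2\rho$. The total length examined is thus at most $2L+fc_2\rho\le c_3L$. Choose $a=4ec_1c_3$, and apply (3) with $\mu=c_3\kappa$. The probability that some trunk's exploration finds $f$ closed edges is at most
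$$c_1^f(ec_3/a)^f=4^{-f}\le\delta/2 .$$
Similarly, (3) with $\mu=3\kappa$ shows that some $H\in\mathcal H$ has at least $g$ closed edges with probability at most $K_02^{-g}\le\delta/2$. Assume that neither event occurs and that $d_F\le L$.

*Repairing the trunk.* By Lemma 5, some $P\in\mathcal T$ with $w(P)\le d_F+6\eta L$ has a repair with respect to $F$. Let $F_P$ be the set of closed edges found by its exploration, so that $|F_P|<f$.

Restrict the repair equation to $F_P$. By linear algebra, there is a set $T$ of at most $|F_P|$ small loops, each nonzero on $F_P$, such that $P+\sum_{Z\in T}Z$ vanishes on $F_P$. Each loop of $T$ traverses an edge of $F_P$, and the exploration emptied its queue. So all edges of these loops and of $P$ were examined, and none of them lies in $F\setminus F_P$. Hence $T$ is a repair with respect to all of $F$.

By Lemmas 7 and 4, some $H\in\mathcal H$ connects $s$ to $t$ after the closures and has
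$$w(H)\le e^\eta(d_F+7\eta L)\le d_F+\varepsilon L .$$
It contains fewer than $g$ closed edges, so one of its sampled joins avoids $F$. The route taken from that join is short enough to have been kept. $\square$

### 4.2 Robustness in Terms of the Survival Threshold

At *rate* $\lambda$, let each edge close independently with probability $1-e^{-\lambda w_e}$. The *survival threshold* of a list is the largest rate at which it contains an open route with probability at least $1/2$. This is the analogue, for whole routes, of the connectivity threshold that [17] measures on the union of the alternates.

**COROLLARY 2.** *Fix $D$, $0<\varepsilon\le1$ and $\alpha\ge1$. In an undirected network of dimension at most $D$, let $\lambda^*$ be the best survival threshold of a list of at most $\ell$ routes of length at most $\alpha d$. In time $O(n\ell+n\log n)$ one can find at most $\ell$ routes of length at most $(1+\varepsilon)\alpha d$ whose threshold, with probability at least $1-n^{-2}$, is*
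$$\Omega\big(\lambda^*/\log\log(\ell\Delta)\big).$$

PROOF. Put $x=\ln(2\ell)$ and $\Gamma=\log\log(\ell\Delta)$. Each route is open with probability at most $e^{-\lambda d}$, so $\lambda^*\le x/d$. The shortest route alone has threshold $(\ln2)/d$. This suffices when $x\le C\Gamma$ for a constant $C$.

Otherwise put $\kappa=cx/\Gamma$. For a small enough constant $c$, and then a large enough $C$, we have $\kappa\ge6$, and the size and time bounds of Theorem 3 are at most $\ell$ and $O(n\ell)$. Apply that theorem with $L=\alpha d$, $\delta=1/8$ and rate parameter
$$\lambda_0=(\kappa-3)/L=\Omega(\lambda^*/\Gamma).$$

The closed set at rate $\lambda^*$ is distributed as the union of two independent closed sets at rate $\lambda^*/2$. A list that survives the union survives each of the two sets. The optimal list therefore survives rate $\lambda^*/2$ with probability at least $2^{-1/2}$. At rate $\min\{\lambda_0,\lambda^*/2\}$, our list thus survives with probability at least $2^{-1/2}-1/8>1/2$. $\square$

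### 4.3 Number of Alternates

Bounded dimension limits the number of detours at each scale, but it allows independent detours at all scales. This forces the logarithms in Theorems 2 and 3.

For $S\ge2$, we build an unweighted graph $G_S$ as a chain from $s$ to $t$. Let $2^{\nu(i)}$ be the largest power of two dividing $i$. For $i=1,\dots,2^S-1$, append a *spacer* path of $S$ edges, followed by two parallel paths: a *short side* of $2^{\nu(i)}$ edges and a *long side* of $S2^{\nu(i)}$ edges.

The graph is planar, has maximum degree three, and has $n=\Theta(S^22^S)$ nodes. Thus $S=\Theta(\log n)$. The next lemma is proved in Appendix A.3.

**LEMMA 10.** *The dimension of $G_S$ is bounded by an absolute constant.*

**THEOREM 4.** *Let $W=S2^S$.*

- *(a) For $1\le f\le S$ and $\alpha\ge1$, every $(f,\alpha)$-robust list in $G_S$ has at least $\frac12\big(S/(7\alpha)\big)^f$ routes.*
- *(b) For an integer $1\le k\le S$, let $L=4W$, $\lambda=k/W$ and $\delta=2^{-15k}$, so that $\kappa=19k$. Every list in $G_S$ with the length and probability guarantees of Theorem 3 has more than $\frac14(S/16)^k$ routes.*

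PROOF. For each $j=0,\dots,S-1$, the short sides with $\nu(i)=j$ contain $2^{S-1}$ edges in total. There are thus $W/2$ *short edges*, and the route using all short sides has length less than $3W/2$. We need two observations.

First, a route of length at most $y$ misses at most $y/S$ short edges, which is a fraction $2y/(SW)$ of them.

Second, the long side opposite a uniformly random short edge has expected length $\frac1S\sum_{j<S}S2^j<W/S$. Suppose we close at most $S$ short edges, each uniformly distributed. The *bypass route* takes the long side exactly where the short side has a closure. By Markov's inequality, its length is at most $7W/2$ with probability at least $1/2$.

(a) Close $f$ independent uniform short edges. With probability at least $1/2$, a robust list must contain an open route of length at most $7\alpha W/2$. Each such route is open with probability at most $(7\alpha/S)^f$. The bound follows.

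(b) Close every edge with probability $q=k/W\le1/4$, and note that $1-q\ge e^{-2q}$. Exactly $k$ short edges close with probability
$$\binom{W/2}{k}q^k(1-q)^{W/2-k}\ge(2e)^{-k}.$$
Condition on this event. The closed short edges then form a uniform $k$-subset. A listed route has length at most $2L=8W$, so it avoids them with probability at most $(16/S)^k$.

Suppose the list has at most $\frac14(S/16)^k$ routes. With conditional probability at least $1/4$, all of them are hit and the bypass route has length at most $7W/2<L$. The spacers and long sides of the bypass route are then all open with probability at least $e^{-7k}$. The list therefore fails with probability at least $\frac14(2e^8)^{-k}>\delta$. $\square$

### 4.4 Dimension and One-Way Roads

**Unbounded Dimension.** Take a chain of $p$ cycles, each with sides of $1$ and $p$ unit edges. This planar graph has $n=\Theta(p^2)$ nodes. Close $f$ independent uniform short sides. Then $d_F\le(f+1)p$, so a route of stretch $\alpha$ takes at most $\alpha(f+1)$ long sides. It is open with probability at most $(\alpha(f+1)/p)^f$. For fixed $f$ and $\alpha$, a robust list therefore needs $\Omega(n^{f/2})$ routes.

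**One-Way Roads.** Take directed paths $u_1\to\dots\to u_p$ and $v_1\to\dots\to v_p$, with rungs $u_i\to v_i$. Let $s=u_1$ and $t=v_p$. The underlying ladder has bounded dimension. For $1<i<p$, closing $u_iu_{i+1}$ and $v_{i-1}v_i$ leaves only the route through rung $i$. Two closures therefore require $p-2=\Omega(n)$ routes, whatever the stretch.

## 5 CONCLUSION

In undirected networks of bounded dimension with polynomially bounded lengths, a short list of alternates can provably replace rerouting. For a fixed number $f$ of closures and any constant stretch greater than one, the worst-case size of such a list is $\Theta(\log^fn)$, and a list of this size can be found in near-linear time. The same repair argument handles independent random closures.

Three questions remain open. Can the survival threshold be approximated within a constant factor? Do short lists exist with one-way roads when every road has a short return path? Can the constants be reduced enough for batching to improve the alternates used in practice?

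## A APPENDIX

### A.1 Proofs from Section 2

PROOF OF LEMMA 1. Halve the radius $\lfloor\log(4R/r)\rfloor$ times. This covers the ball by at most $(4R/r)^D$ balls of radius less than $r/2$, each containing at most one of the points.

For each edge in question, mark the point at distance $r/2$ along the edge from an endpoint in the ball. Each mark is at least $r/2$ from both ends of its edge, so the marks are at pairwise distances at least $r$. They lie in a ball of radius $3R/2$, and the first bound applies. The degree bound is the case $R=r=1$. $\square$

PROOF OF LEMMA 2. The joins in $H$ form an affine space over $\mathbb F_2$. Avoiding $F$ imposes $|F\cap E(H)|$ linear equations, which are satisfied by any route in $H-F$. Their solutions therefore form a fraction at least $2^{-|F\cap E(H)|}$ of the space.

To sample, fix a spanning tree of $H$ and include each non-tree edge independently with probability $1/2$. The degree parities then determine the tree edges uniquely, from the leaves upwards. $\square$

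PROOF OF THEOREM 1. Take a route from each of $N$ independent uniform joins in $G$. By Lemma 2, a fixed non-separating set of at most $f$ edges meets them all with probability at most $(m+1)^{-(f+2)}$. There are at most $(m+1)^f$ such sets, so the required list exists.

The lower bound is the usual one for universal sets [12]. Glue $p\ge f$ four-cycles into a chain at opposite corners. Routes correspond to binary strings of length $p$, and $f$ closures can force any pattern on any $f$ positions. Fix a pattern on the first $f-2$ positions. The listed strings with this pattern must distinguish every pair of the other positions, so there are at least $\log(p-f+2)$ of them. Summing over patterns gives at least $2^{f-2}\log(p-f+2)$ routes. $\square$

### A.2 Proofs from Section 3

PROOF OF LEMMA 3. Let $Y_0=V$. For $i\ge1$, let $Y_i$ be a maximal subset of $Y_{i-1}$ with pairwise distances at least $2^i$. Put $a_0(v)=v$, and let $a_i(v)$ be a point of $Y_i$ nearest to $a_{i-1}(v)$, with ties broken by a fixed order.

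Let $\tau_i(v)$ be the walk from $v$ to $a_i(v)$ formed by the paths $\sigma(a_{j-1}(v),a_j(v))$ for $j=1,\dots,i$. The $j$-th path has length less than $2^j$, so $w(\tau_i(v))<2^{i+1}$. Consequently,
$$d(u,v)\le2^i\quad\Longrightarrow\quad d(a_j(u),a_k(v))\le5\cdot2^i\quad\text{for all }j,k\le i. \tag{4}$$

For an edge $e=uv$, let $C_i(e)$ be the closed walk that follows $e$, then $\tau_i(v)$, then $\sigma(a_i(v),a_i(u))$, and then $\tau_i(u)$ backwards. The family $\mathcal Z_i$ consists of:

- the triangles $\sigma(x,y)\,\sigma(y,z)\,\sigma(z,x)$, for distinct $x,y,z\in Y_i$ at pairwise distances at most $10\cdot2^i$;
- the walks $C_i(e)$, for edges with $2^{i-1}<w_e\le2^i$.

The family is empty when $2^{i-1}\ge\Delta$. Triangles have length at most $30\cdot2^i$, and by (4) the other loops have length at most $10\cdot2^i$. This proves (a).

A loop meeting a ball of radius $R2^i$ lies in the concentric ball of radius $(R+30)2^i$. By Lemma 1, that ball contains $(2R)^{O(D)}$ points of $Y_i$ and $(2R)^{O(D)}$ edges longer than $2^{i-1}$. This proves (b).

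For (c), define the *polygon* on a cyclic sequence of nodes as the sum of the chosen paths between consecutive nodes. Suppose its corners lie in $Y_i$ and are at pairwise distances at most $10\cdot2^i$. Triangulating from one corner expresses it as a sum of members of $\mathcal Z_i$, since a triangle with a repeated corner is the zero vector.

Let $e=uv$ have $w_e\le2^i$, and put $j=\lceil\log w_e\rceil$, so that $C_j(e)\in\mathcal Z_j$. For $j<k\le i$, the sum $C_k(e)+C_{k-1}(e)$ is the polygon on
$$a_{k-1}(u),\ a_k(u),\ a_k(v),\ a_{k-1}(v).$$
These corners lie in $Y_{k-1}$. By (4), their pairwise distances are at most $5\cdot2^k=10\cdot2^{k-1}$. It follows that $C_i(e)$ is a sum of loops of level at most $i$.

Finally, let $C=(u_0,\dots,u_p=u_0)$ be a closed walk of length at most $2^i$. In $\sum_jC_i(u_{j-1}u_j)$, the walks $\tau_i(u_j)$ cancel in pairs. What remains is $C$ plus the polygon on $a_i(u_0),\dots,a_i(u_{p-1})$. By (4), this polygon is a sum of members of $\mathcal Z_i$. This proves (c). $\square$

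PROOF OF LEMMA 4. Suppose $p\ge2$ loops from a batch of level $i\le h$ touch a connected subgraph $H'$. Choose a common node with $H'$ on each of them. These nodes are more than $M2^i$ apart, so the balls of radius $M2^i/2$ around them are disjoint. Since $H'$ connects each center to a point outside its ball, it has length at least $M2^i/2$ inside each ball. Hence $p\le2w(H')/(M2^i)$.

Allowing also for $p\le1$, one growth step adds length at most
$$30\cdot2^i+\frac{60}{M}\,w(H')\le30\rho+\frac\eta f\,w(H').$$
After at most $f$ steps, the length is at most
$$(1+\eta/f)^f\,(w(H_0)+30f\rho)\le e^\eta(w(H_0)+\eta L).\qquad\square$$

PROOF OF LEMMA 5. Cut $Q$ into pieces as follows. Each long edge is a piece. Each maximal run of other edges is cut greedily into pieces of length in $(\theta,2\theta]$, with at most one remainder of length at most $\theta$. There are at most $L/\theta$ pieces longer than $\theta$, and at most $L/\theta+1$ remainders. The total is at most $3L/\theta=24L/\rho$.

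Move each endpoint $u$ of a piece to a nearest hub $\hat u$. Since $d(s,u)\le L$, we have $d(u,\hat u)<\eta\theta$. The nodes $s$ and $t$ and the endpoints of long edges do not move. Keep each long edge, and replace every other piece $R$, from $u$ to $v$, by $\sigma(\hat u,\hat v)$. The replacement has length at most $w(R)+2\eta\theta\le4\theta$, so it is a link or is empty. We obtain a trunk $P$ with
$$w(P)\le w(Q)+2\eta\theta\cdot3L/\theta=w(Q)+6\eta L .$$

For each replaced piece, the closed walk $R\,\sigma(v,\hat v)\,\sigma(\hat v,\hat u)\,\sigma(\hat u,u)$ has length at most $8\theta=\rho$. It is therefore a sum of small loops. Every nonempty connector $\sigma(u,\hat u)$ occurs in two of these closed walks, so their sum is $P+Q$. $\square$

PROOF OF LEMMA 6. Let $y=(2f/\varepsilon)^{O(D)}$ be the number of links. The *signature* of an edge is the set of links containing it. The common edges of two links are consecutive on each, so the signature changes at most $2(y-1)$ times along a link. Including the empty signature, there are at most $2y^2+1$ signatures.

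The coordinate of a trunk at an edge $e$ is the parity of the number of times it uses links from the signature of $e$. For every set of at most $f$ signatures and every assignment of parities to them, put in $\mathcal P_L$ a shortest trunk with those parities, if one exists. This gives at most $(4y^2+3)^f$ trunks. Given $P$ and $F$, the trunk chosen for the signatures of $F$ and the parities of $P$ has the required properties. $\square$

PROOF OF LEMMA 9. Degrees are bounded, so $m=O(n)$. At level $i$, build the net greedily, using Dijkstra searches truncated at radius $O(2^i)$ from the selected points. Such searches also find all paths needed for the loops. Find conflicts by a search to distance $M2^i$ from each loop. By Lemmas 1 and 3, every node takes part in $M^{O(D)}$ searches per level.

Each edge lies on $O(1)$ loops per level, and each loop is a concatenation of $O(\log\Delta)$ simple paths. So all loops and batches are constructed in time $M^{O(D)}n\log^2\Delta$, where $M$ is a constant here.

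At each of the $O(\log\Delta)$ scales, the hubs, links and signatures take $O(n\log n)$ time to compute. Each member of $\mathcal P_L$ comes from a shortest path in a graph of constant size, whose states consist of a hub and at most $f$ parity bits.

All these searches may break ties arbitrarily, keeping one path per unordered pair. Consistent tie-breaking was used only to count signatures, and for fixed $f,\varepsilon,D$ their number is at most $2^y=O(1)$ in any case.

Each growth step, join sample and route extraction takes $O(n)$ time, and there are $O(\log^f\Delta)$ of them. The total is $O(n\log^2\Delta+n\log^f\Delta)=O(n\log^{f+1}\Delta)$. $\square$

### A.3 Proofs from Section 4

PROOF OF LEMMA 10. The route through all short sides is a shortest path. A ball of radius $r$ therefore meets it within an interval $I$ of length at most $2r$. Every long side that meets the ball has an endpoint in $I$, except possibly one that contains the center.

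Cover $I$ by $O(1)$ balls of radius $r/4$, and enlarge their radii to $r/2$. They now also cover all long sides of length at most $r/4$ with an endpoint in $I$.

Let $j\ge0$ be the least integer with $S2^j>r/4$. The long sides of length greater than $r/4$ have indices divisible by $2^j$. Any two of them are separated by at least $2^j$ spacers, and hence by distance greater than $r/4$. So only $O(1)$ of them have an endpoint in $I$.

For each of these sides, and for a side containing the center, the part inside the ball lies in at most three arcs of length at most $2r$. These arcs are covered by $O(1)$ further balls of radius $r/2$. $\square$
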